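# LEARNING KERNEL COMBINATION FROM NOISY PAIRWISE CONSTRAINTS BEYOND THE ROOT-n RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely the kernel weights learned from $n$ noisy pairwise constraints on $N$ points can approach the weights learned from the correct labels. Yang, Jin and Jain proved an error of order $n^{-1/2}$, and later unbiased noise corrections have the same rate. We show that this rate is not optimal. For two classes and an arbitrary set of pairs, a polynomial-time estimator has error of order $\min\{n^{-1/2},\sqrt N/n\}$. When the noise is bounded away from zero, we match this bound up to an absolute constant, including its dependence on the noise level, the regularization, the number of kernels and the confidence. For any fixed number of classes, the same rate holds up to a factor $\sqrt{\ln N}$ if the two points of a pair are drawn nearly independently. Some such condition is necessary already for three classes.

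***Index Terms***— kernel learning, pairwise constraints, label noise, minimax rates

## 1. INTRODUCTION

A pairwise constraint states whether two data points share a class. Such constraints can be collected cheaply from links or citations, but many of them are then wrong. Yang, Jin and Jain [23] used them to learn a non-negative combination of $m$ kernels by regularized logistic regression. The labels enter this problem through one sufficient statistic, which they estimate from the noisy labels. Their main theorem bounds the distance to the weights learned from the correct labels by a quantity of order

$$\frac{K}{\lambda\rho\,\bar d^{\,4}}\sqrt{\frac{\ln(m/\delta)}{n}}\tag{1}$$

with probability $1-\delta$. Here $\lambda$ is the regularization parameter, $K=R\sqrt m$ for kernels bounded by $R$, $\rho$ is the frequency of the rarer noisy label, and $\bar d$ measures the reliability of the labels.

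Two lines of later work bear on this bound. We describe them at fixed confidence, writing $\gamma$ for one minus the sum of the two flip probabilities. The first line corrects each label without bias [5, 16, 17, 21]. Its closest result is the estimator of the same statistic by Patrini et al. [17], which leads to the error $K/(\lambda\gamma\sqrt n)$. The second line recovers the classes themselves. Exact or almost exact recovery is possible when the pairs form a random or well-connected graph [1, 7, 8, 15]. Arbitrary graphs are treated in [13], with an additive term of order $N\ln^3N$ in the clustering cost. Each line has a limitation: (i) correcting labels one at a time ignores that they all come from one partition of $N$ points; (ii) the mistakes of a recovered partition need not cancel. For general pairs, the best-fitting partition mislabels $O(N/\gamma^2)$ pairs, which gives the error $KN/(\lambda\gamma^2n)$.

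In this paper, we use the partition while keeping the bias under control. For two classes and any set of pairs, we obtain the error

$$O\left(\frac K\lambda\min\left\{\frac1{\gamma\sqrt n},\ \frac{\sqrt N}{\gamma^2n}\right\}\right)$$

in polynomial time (Theorem 7). For example, when $n=N^{3/2}$, the two earlier routes give $N^{-3/4}$ and $N^{-1/2}$, whereas this bound gives $N^{-1}$. We keep the convex program and the noise information of [23], and change only the estimate of the statistic. We extend the result to more classes under a sampling condition. Finally, we show that the two-class rate is minimax optimal and that the sampling condition cannot be dropped (Theorem 9).

## 2. A DEBIASING APPROACH

This section describes the estimators and then analyzes their convergence.

We begin with the setting. The data points are identified with $[N]$ and are partitioned into at most $r$ unknown classes. We observe $n\ge3$ constraints $(u_i,v_i,\widehat y_i)$, in which a pair may occur more than once. The true label $y_i$ is $1$ if $u_i$ and $v_i$ share a class, and $-1$ otherwise. The vector $\mathbf k_i\in\mathbb R^m$ lists the values of the base kernels on the $i$th pair. These are bounded by $R$ in absolute value, so $\|\mathbf k_i\|_2\le K$. The letters $C,c$ denote positive absolute constants that may change from line to line, and subscripts indicate dependence on a parameter.

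**Table 1.** Recurring notation

| Symbol | Meaning |
|---|---|
| $\eta_+,\eta_-$ | flip probabilities of positive and negative labels |
| $\gamma,\ \sigma$ | $1-\eta_+-\eta_-$ and $2/\gamma$ |
| $K$ | $R\sqrt m$ |
| $L,\ \ell$ | $\ln(e/\delta)$ and $\ln(eN/\delta)$, for $\delta\in(0,1)$ |
| $\mathbf a$ | the sufficient statistic $\frac1n\sum_iy_i\mathbf k_i$ |

Given the pairs and the true labels, each label is flipped independently with probability $\eta_{y_i}$. This is the noise model of [23], where $p_y=\Pr(Y=y)$ and $d_y=\Pr(Y=y\mid\widehat Y=y)$ are known and $\bar d=d_++d_--1\ne0$. These quantities determine the flip probabilities. Indeed, $q=\Pr(\widehat Y=1)$ equals $(p_++d_--1)/\bar d$, and

$$\eta_+=\frac{(1-q)(1-d_-)}{p_+},\qquad \eta_-=\frac{q(1-d_+)}{p_-},\qquad \gamma=\frac{\bar d\,q(1-q)}{p_+p_-}.\tag{2}$$

After reversing all noisy labels if necessary, we have $\gamma>0$. The corrected label of [16, 17] is

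$$\widetilde y_i=(\widehat y_i+\eta_+-\eta_-)/\gamma .$$

It has mean $y_i$, its two values differ by $2/\gamma$, and $|\widetilde y_i|\le2/\gamma$.

For $\mathbf b\in\mathbb R^m$, let

$$\mathbf w(\mathbf b)=\arg\max_{\mathbf w\in\mathbb R^m_+}\ \frac12\mathbf w^\top\mathbf b-\frac\lambda2\|\mathbf w\|_2^2-\frac1n\sum_i\ln\Big(2\cosh\frac{\mathbf w^\top\mathbf k_i}2\Big).\tag{3}$$

The target is $\mathbf w^*=\mathbf w(\mathbf a)$, the regularized logistic solution for the true labels. We estimate $\mathbf a$ by $\frac1n\sum_it_i\mathbf k_i$, where the surrogate labels $t_i$ are constructed in one of two ways.

**Two classes.** We first convert the label noise into symmetric additive noise, using the fact that a binary channel can simulate a Laplace channel (compare [11]). Let $f_\pm(x)=e^{-|x\mp1|/\sigma}/(2\sigma)$ and

$$g_\pm=\big((1-\eta_\mp)f_\pm-\eta_\pm f_\mp\big)/\gamma .$$

Both $g_+$ and $g_-$ integrate to one. They are non-negative because $f_\mp\le e^\gamma f_\pm$ and $\eta_\pm/(1-\eta_\mp)\le1-\gamma\le e^{-\gamma}$. Draw $z_i$ from $g_{\widehat y_i}$, independently for each $i$. Since $(1-\eta_\pm)g_\pm+\eta_\pm g_\mp=f_\pm$, the variables $z_i-y_i$ are independent centered Laplace variables of scale $\sigma$.

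Let $\Pi$ be the Euclidean projection onto the compact convex set

$$\mathcal C=\{(G_{u_iv_i})_{i\le n}:\ G\succeq0,\ G_{uu}=1\text{ for all }u\in[N]\}\subset[-1,1]^n .$$

Simulate an independent vector $\boldsymbol\xi'$ of $n$ such Laplace variables. With $\phi(x)=(3x-x^3)/2$, set

$$t_i=\phi\big(\Pi(2\mathbf z)_i\big)+\Big[1-\phi\big(\Pi(2(\mathbf 1+\boldsymbol\xi'))_i\big)\Big]\widetilde y_i .\tag{4}$$

The first term denoises the label. It is stable because $\phi$ is flat at $\pm1$. The second term is a bias correction in the spirit of the bootstrap [6]. It repeats the computation on an artificial instance whose labels are all positive, and a symmetry of $\mathcal C$ will make the correction exact.

**Several classes.** Here we assume that the pairs are drawn independently from a distribution $\mu$ with

$$\beta^{-1}\theta_u\theta_v\le\mu(u,v)\le\beta\,\theta_u\theta_v\quad\text{for all }u,v,\tag{5}$$

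where $\beta\ge1$ is known and $\theta$ is an arbitrary unknown distribution on $[N]$. This allows any class sizes, uneven sampling of the points, and bounded oversampling of positive pairs. The number $r$ need not be known.

Split the constraints into three nearly equal parts $I_1,I_2,I_3$, each of size at least $n/5$. Put $\zeta=1/(8\beta^2)$ and $n_0=\lceil200\beta^4\ell/\gamma^2\rceil$. The following steps combine a standard semidefinite relaxation [8, 13] with voting against a reference set [15].

1. Let $\widehat G$ maximize $\sum_{i\in I_1}\widetilde y_iG_{u_iv_i}$ over positive semi-definite matrices with unit diagonal and non-negative entries. For $x\in[N]$, put $S_x=\{v:\widehat G_{xv}>1/2\}$.
2. For each $u$ and $x$, consider the $i\in I_2$ with $u_i=u$ and $v_i\in S_x$. If there are at least $n_0$ of them, let $\widehat\pi$ be their average of $(1+\widetilde y_i)/2$. Say that $x$ *accepts* $u$ if $\widehat\pi\ge1-2\zeta$, and *rejects* $u$ if $\widehat\pi\le2\zeta$.
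3. For $i\in I_3$, set $t_i=1$ if some $x$ accepts both endpoints. Otherwise set $t_i=-1$ if some $x$ accepts one endpoint and rejects the other. In the remaining case, call the pair *unresolved* and set $t_i=\widetilde y_i$.

Rotating the roles of the three parts defines all the $t_i$.

**The weights.** With either construction, project $\frac1n\sum_it_i\mathbf k_i$ onto the ball

$$\mathcal B=\Big\{\mathbf b:\ \Big\|\mathbf b-\frac1n\sum_i\widetilde y_i\mathbf k_i\Big\|_2\le\frac{K\big(1+\sqrt{2\ln(2/\delta)}\big)}{\gamma\sqrt n}\Big\},$$

and then onto the centered ball of radius $K$. Call the result $\widehat{\mathbf b}$. The output $\widehat{\mathbf w}\in\mathbb R_+^m$ is the projection of $\mathbf w(\widehat{\mathbf b})$ onto the centered ball of radius $\sqrt{2/\lambda}$. Besides (3), the method solves two or three semidefinite programs, for which inverse-polynomial accuracy suffices.

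We now turn to the analysis. The first two lemmas are standard, and the first is essentially the stability bound of [18] used in [23].

**Lemma 1.** *We have $\|\mathbf w(\mathbf b)-\mathbf w^*\|_2\le\|\mathbf b-\mathbf a\|_2/(2\lambda)$ and $\|\mathbf w^*\|_2\le\sqrt{2/\lambda}$.*

*Proof.* Adding the two first-order optimality conditions gives $\lambda\|\mathbf w(\mathbf b)-\mathbf w^*\|_2^2\le\frac12(\mathbf b-\mathbf a)^\top(\mathbf w(\mathbf b)-\mathbf w^*)$. The logistic loss is non-negative, so comparison with $\mathbf w=0$ gives $\frac\lambda2\|\mathbf w^*\|_2^2\le\ln2$. ∎

**Lemma 2.** *Fix the pairs, the true labels and $\mathbf c\in\mathbb R^n$. With probability at least $1-\delta$,*

$$\Big\|\sum_ic_i(\widetilde y_i-y_i)\mathbf k_i\Big\|_2\le\frac{K\|\mathbf c\|_2}\gamma\Big(1+\sqrt{2\ln(1/\delta)}\Big).$$

*Proof.* Since $\operatorname{Var}\widetilde y_i\le\gamma^{-2}$, the norm has mean at most $K\|\mathbf c\|_2/\gamma$. Changing $\widehat y_i$ changes it by at most $2K|c_i|/\gamma$. Apply the bounded differences inequality. ∎

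To analyze (4), let $\boldsymbol\xi$ have independent centered Laplace coordinates of scale $\sigma$. We use three known inequalities.

- *Poincaré inequality* [4]. For Lipschitz $F:\mathbb R^n\to\mathbb R$, we have $\operatorname{Var}F(\boldsymbol\xi)\le4\sigma^2\,\mathrm E\|\nabla F(\boldsymbol\xi)\|_2^2$.
- *Talagrand's inequality* [14, Corollary 1]. If $\Pr(\boldsymbol\xi\in\mathcal A)\ge1/2$, then $\Pr(\boldsymbol\xi\notin\mathcal A+6\sigma\sqrt sB_2+9\sigma sB_1)\le2e^{-s}$ for all $s>0$. Here $B_p$ is the unit $\ell_p$ ball.
- *Contraction inequality* [12, Theorem 4.12, applied given the $|\xi_i|$]. If $\varphi$ is $M$-Lipschitz, $\varphi(0)=0$ and $S\subset\mathbb R^n$ is bounded, then $\mathrm E\sup_{\mathbf f\in S}|\sum_i\xi_i\varphi(f_i)|\le2M\,\mathrm E\sup_{\mathbf f\in S}|\langle\boldsymbol\xi,\mathbf f\rangle|$.

Let $\mathcal H=\mathbf 1-\mathcal C\subset[0,2]^n$, a convex set containing $0$. Grothendieck's inequality was used in [8] to control the noise over a whole semidefinite feasible set. We need a bound near $0$ that does not involve $n$. We obtain it by localizing the classical truncation proof of that inequality [22, Section 3.5].

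**Lemma 3.** *For any pairs and any $P>0$,*

$$\mathrm E\sup\{|\langle\boldsymbol\xi,\mathbf h\rangle|:\mathbf h\in\mathcal H,\ \|\mathbf h\|_1\le P\}\le C\sigma\sqrt{NP}.$$

*Proof.* For families $x=(x_u)_{u\le N}$ and $x'$ in a real Hilbert space, write $\partial_ix=x_{u_i}-x_{v_i}$ and

$$[x]^2=\max\Big\{\max_u\|x_u\|^2,\ \frac1{2P}\sum_i\|\partial_ix\|^2\Big\},\qquad B(x,x')=\sum_i\xi_i\langle\partial_ix,\partial_ix'\rangle .$$

Let $\Gamma<\infty$ be the supremum of $|B(x,x')|$ over $[x],[x']\le1$. It suffices to consider families in $\mathbb R^{2N}$. Every $\mathbf h\in\mathcal H$ has the form $h_i=\frac12\|\partial_ix\|^2$ with unit vectors $x_u$, so the supremum in the lemma is at most $\Gamma/2$.

Fix $x,x'$ with $[x],[x']\le1$. For a standard Gaussian vector $g$, the variables $X_u=\langle g,x_u\rangle$ and $X'_u=\langle g,x'_u\rangle$ form an isometric copy of these families in $L^2$. Let $A_u$ be $X_u$ clipped to $[-4,4]$, let $D_u=X_u-A_u$, and define $A',D'$ likewise. Clipping is a contraction fixing $0$, so $[A],[A']\le1$.

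We also have $|\partial_iD|\le|\partial_iX|$, and $\partial_iD$ vanishes unless $\max(|X_{u_i}|,|X_{v_i}|)>4$. This event has probability at most $2e^{-8}$. The Cauchy–Schwarz inequality and the Gaussian fourth moment give

$$\mathrm E_g(\partial_iD)^2\le\sqrt{6e^{-8}}\,\|\partial_ix\|^2\le\|\partial_ix\|^2/16 .$$

In the same way, $\mathrm E_gD_u^2\le1/16$. Hence $[D],[D']\le1/4$, and

$$|B(x,x')|=|B(A,A')+B(D,X')+B(A,D')|\le|B(A,A')|+\Gamma/2 .\tag{6}$$

Let $\mathcal L=\{(s_{u_i}-s_{v_i})_{i\le n}:s\in\mathbb R^N\}$, a subspace of dimension at most $N$, and put

$$V=\sup\Big\{\Big|\sum_i\xi_if_i^2\Big|:\ \mathbf f\in\mathcal L\cap[-8,8]^n,\ \|\mathbf f\|_2^2\le P\Big\}.$$

By scaling, $|\sum_i\xi_if_i^2|\le V(1+\|\mathbf f\|_2^2/P)$ for all $\mathbf f\in\mathcal L\cap[-8,8]^n$. The vectors with coordinates $f_i^\pm=\partial_i(A\pm A')/2$ lie in this set for every $g$, and $\mathrm E_g(\|\mathbf f^+\|_2^2+\|\mathbf f^-\|_2^2)\le2P$. Since

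$$B(A,A')=\mathrm E_g\sum_i\xi_i\big((f_i^+)^2-(f_i^-)^2\big),$$

we get $|B(A,A')|\le4V$. Thus $\Gamma\le8V$ by (6). Finally, the contraction inequality with $\varphi(s)=\min(s^2,64)$ gives

$$\mathrm EV\le32\sqrt P\ \mathrm E\|\mathrm{proj}_{\mathcal L}\,\boldsymbol\xi\|_2\le32\sigma\sqrt{2NP}.\qquad∎$$

Define $\mathbf h(\boldsymbol\xi)=\mathbf 1-\Pi(2(\mathbf 1+\boldsymbol\xi))\in\mathcal H$. This is the error of the projection when all labels are positive.

**Lemma 4.** *We have $\mathrm E\|\mathbf h(\boldsymbol\xi)\|_2^2\le C\sigma^2N$. Moreover, for all $\mathbf x,\mathbf x'\in\mathbb R^n$,*

$$\|\mathbf h(\mathbf x)-\mathbf h(\mathbf x')\|_2\le2\min\big\{\|\mathbf x-\mathbf x'\|_2,\ \|\mathbf x-\mathbf x'\|_1^{1/2}\big\}.\tag{7}$$

*Proof.* A projection onto a convex set satisfies $\|\Pi\mathbf p-\Pi\mathbf p'\|_2^2\le\langle\mathbf p-\mathbf p',\Pi\mathbf p-\Pi\mathbf p'\rangle$. The Cauchy–Schwarz inequality gives the first bound in (7), and $\|\Pi\mathbf p-\Pi\mathbf p'\|_\infty\le2$ gives the second.

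Write $\mathbf h=\mathbf h(\boldsymbol\xi)$. Since $\mathbf 1\in\mathcal C$, optimality of the projection gives $\langle\mathbf 1+2\boldsymbol\xi+\mathbf h,\mathbf h\rangle\le0$. As $\mathbf h\ge0$, it follows that $\|\mathbf h\|_1\le2|\langle\boldsymbol\xi,\mathbf h\rangle|$. If $\|\mathbf h\|_1>P$, the vector $P\mathbf h/\|\mathbf h\|_1\in\mathcal H$ shows that the supremum in Lemma 3 is at least $P/2$. For $P=C\sigma^2N$ with $C$ large, Markov's inequality bounds the probability of this event by $1/4$.

Because $\|\mathbf h\|_2^2\le2\|\mathbf h\|_1$, the median of $\|\mathbf h\|_2$ is at most $\sqrt{2P}$. Its variance is at most $16\sigma^2$ by (7) and the Poincaré inequality. A mean and a median differ by at most one standard deviation, and the first claim follows. ∎

**Lemma 5.** *Suppose that $r\le2$, and fix any pairs. The labels (4) satisfy $\mathrm Et_i=y_i$. With probability at least $1-\delta/2$,*

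$$\Big\|\sum_i(t_i-y_i)\mathbf k_i\Big\|_2\le\frac{CK\sqrt{(N+L)L}}{\gamma^2}.$$

*Proof.* Write $y_i=s_{u_i}s_{v_i}$ with $s\in\{\pm1\}^N$. Replacing $G_{uv}$ by $s_us_vG_{uv}$ shows that coordinatewise multiplication by $\mathbf y$ preserves $\mathcal C$. This map is an isometry, so it commutes with $\Pi$. The variables $\xi_i=y_iz_i-1$ are independent centered Laplace variables of scale $\sigma$, and therefore $\Pi(2\mathbf z)_i=y_i(1-h_i(\boldsymbol\xi))$.

Put $\psi(x)=1-\phi(1-x)=x^2(3-x)/2$. On $[0,2]$ we have $0\le\psi(x)\le2x$ and $0\le\psi'(x)\le3x$. Since $\phi$ is odd,

$$t_i-y_i=y_i\big[\psi(h_i(\boldsymbol\xi'))-\psi(h_i(\boldsymbol\xi))\big]+\psi(h_i(\boldsymbol\xi'))(\widetilde y_i-y_i).$$

Both terms have mean zero, because $\boldsymbol\xi'$ has the law of $\boldsymbol\xi$ and is independent of $\widetilde y_i$. With $\mathbf F(\mathbf x)=\sum_iy_i\psi(h_i(\mathbf x))\mathbf k_i$, we obtain

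$$\sum_i(t_i-y_i)\mathbf k_i=\mathbf F(\boldsymbol\xi')-\mathbf F(\boldsymbol\xi)+\sum_i\psi(h_i(\boldsymbol\xi'))(\widetilde y_i-y_i)\mathbf k_i .\tag{8}$$

Almost everywhere, the Jacobian of $\mathbf F$ is the matrix with columns $y_i\psi'(h_i)\mathbf k_i$ times the Jacobian of $\mathbf h$. The first factor has Frobenius norm at most $3K\|\mathbf h\|_2$, and the second has operator norm at most $2$. Applying the Poincaré inequality to each coordinate of $\mathbf F$ and then Lemma 4 gives

$$\mathrm E\|\mathbf F-\mathrm E\mathbf F\|_2^2\le144\sigma^2K^2\,\mathrm E\|\mathbf h\|_2^2\le CK^2\sigma^4N .$$

By Markov's inequality, for $C$ large the set

$$\mathcal A=\{\mathbf x:\ \|\mathbf h(\mathbf x)\|_2\le C\sigma\sqrt N,\ \ \|\mathbf F(\mathbf x)-\mathrm E\mathbf F\|_2\le CK\sigma^2\sqrt N\}$$

has probability at least $1/2$. Apply Talagrand's inequality with $s=\ln(12/\delta)$, and use the two bounds in (7) for the $B_2$ and $B_1$ displacements respectively. With probability at least $1-\delta/6$, some $\mathbf x\in\mathcal A$ satisfies

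$$\|\mathbf h(\boldsymbol\xi)-\mathbf h(\mathbf x)\|_2\le12\sigma\sqrt s+6\sqrt{\sigma s}\le C\sigma\sqrt L .$$

On this event $\|\mathbf h(\boldsymbol\xi)\|_2\le C\sigma\sqrt{N+L}$. The bound on $\psi'$ also gives

$$\|\mathbf F(\boldsymbol\xi)-\mathbf F(\mathbf x)\|_2\le3K\|\mathbf h(\boldsymbol\xi)-\mathbf h(\mathbf x)\|_2\big(\|\mathbf h(\boldsymbol\xi)\|_2+\|\mathbf h(\mathbf x)\|_2\big).$$

Hence $\|\mathbf F(\boldsymbol\xi)-\mathrm E\mathbf F\|_2\le CK\sigma^2\sqrt{(N+L)L}$. The same statements hold for $\boldsymbol\xi'$ with probability at least $1-\delta/6$.

For the last term of (8), condition on $\boldsymbol\xi'$ and apply Lemma 2 with failure probability $\delta/6$ and $c_i=\psi(h_i(\boldsymbol\xi'))$. Since $\|\mathbf c\|_2\le2\|\mathbf h(\boldsymbol\xi')\|_2\le C\sigma\sqrt{N+L}$, this term obeys the same bound. ∎

For the second construction, we show that all resolved pairs are labeled correctly and that few pairs remain unresolved.

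**Lemma 6.** *Under (5), with probability at least $1-\delta/2$, the labels from Steps 1–3 satisfy*

$$\Big\|\sum_i(t_i-y_i)\mathbf k_i\Big\|_2\le\frac{C_\beta Kr\sqrt{N\ell L}}{\gamma^2}.$$

*Proof.* It suffices to treat one of the three rotations. We use six events, each with failure probability at most $\delta/36$. Points with $\theta_u=0$ never occur and are ignored. Put $\omega=N\ell/(\gamma^2n)$.

*Step 1.* Let $Z$ be the $0/1$ same-class matrix, which is feasible and has rank at most $r$. Put

$$\epsilon=\sum_{u,v}\theta_u\theta_v|\widehat G_{uv}-Z_{uv}|,\qquad A=\frac1{|I_1|}\sum_{i\in I_1}\widetilde y_i\mathbf e_{u_i}\mathbf e_{v_i}^\top,\qquad W=A-\mathrm EA .$$

We have $\langle\mathrm EA,Z-\widehat G\rangle=\sum_{u,v}\mu(u,v)|\widehat G_{uv}-Z_{uv}|$. Optimality of $\widehat G$ therefore gives $\epsilon/\beta\le\langle W,\widehat G-Z\rangle$.

Write $W=W'+W''$, where $W'$ keeps the entries with $\theta_u\theta_v\ge\ell/(nN)$. The other pairs have $\mu$-mass at most $\beta N\ell/n$. By Chernoff's bound, at most $C_\beta N\ell$ constraints of $I_1$ fall on them. Thus $\sum_{u,v}|W''_{uv}|\le C_\beta\omega$.

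Let $\Theta=\operatorname{diag}(\theta)$. The matrix $\Theta^{-1/2}W'\Theta^{-1/2}$ is a sum of independent centered matrices $M_i$ with $\|M_i\|\le U:=C\sqrt\omega/\ell$. By (5), both $\sum_i\mathrm EM_iM_i^\top$ and $\sum_i\mathrm EM_i^\top M_i$ have norm at most $\nu:=20\beta\omega/\ell$. The matrix Bernstein inequality [20, Theorem 1.6] states that

$$\Pr\Big(\Big\|\sum_iM_i\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{2\nu+2Us/3}\Big).$$

It gives $\|\Theta^{-1/2}W'\Theta^{-1/2}\|\le C_\beta\sqrt\omega$.

The symmetric matrix $\Theta^{1/2}(\widehat G-Z)\Theta^{1/2}$ has trace zero, at most $r$ negative eigenvalues, and squared Frobenius norm at most $\epsilon$. Its nuclear norm is therefore at most $2\sqrt{r\epsilon}$. Altogether $\epsilon\le C_\beta(\sqrt{r\omega\epsilon}+\omega)$, so

$$\epsilon\le C_\beta r\omega .\tag{9}$$

*Step 2.* Condition on the constraints in $I_1$, and let $T_u$ be the class of $u$. Given the indices used for $(u,x)$, the averaged terms are independent and range over an interval of length $1/\gamma$. Their mean is

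$$\pi=\frac{\mu(\{u\}\times(S_x\cap T_u))}{\mu(\{u\}\times S_x)}.$$

By Hoeffding's inequality, every computed average satisfies $|\widehat\pi-\pi|\le\zeta$, except with probability $2N^2e^{-2n_0\zeta^2\gamma^2}\le\delta/36$. Put $\tau=20\beta n_0/n$, so that $N\tau\le C_\beta\omega$. If $\theta_u\theta(S_x)\ge\tau/2$, the expected number of terms is at least $2n_0$. By Chernoff's bound, the average is computed for all such $(u,x)$, except with probability $N^2e^{-n_0/4}\le\delta/36$.

Let $\pi_0=\theta(S_x\cap T_u)/\theta(S_x)$. By (5), $\pi$ and $\pi_0$ are within a factor $\beta^2$ of each other, and so are $1-\pi$ and $1-\pi_0$. Acceptance thus implies $\pi_0\ge5/8$, and rejection implies $\pi_0\le3/8$. Two points accepted by $x$ must then share a class, while an accepted and a rejected point cannot. Every resolved pair is labeled correctly.

*Step 3.* Put $c_0=\zeta/(2\beta^2)$. Call a class $T$ *captured* if some $x\in T$ has $\theta(S_x\triangle T)\le c_0\theta(T)$. For this $x$, we have $\theta(S_x)\ge\theta(T)/2$ and $\theta(S_x\setminus T)\le\zeta\theta(S_x)/\beta^2$. By Step 2, every $u$ with $\theta_u\theta(T)\ge\tau$ is accepted by $x$ if $u\in T$, and is rejected by $x$ otherwise.

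If $T$ is not captured, then $\sum_v\theta_v|\widehat G_{xv}-Z_{xv}|\ge c_0\theta(T)/2$ for every $x\in T$. Multiplying by $\theta_x$ and summing gives $\sum_{T\text{ not captured}}\theta(T)^2\le2\epsilon/c_0$.

Call $u$ *good* if $T_u$ is captured and $\theta_u\theta(T_u)\ge\tau$. Let $b_T$ be the $\theta$-mass of the points of $T$ that are not good. For captured $T$, we have $b_T^2\le b_T\theta(T)\le\tau|T|$. The pairs with no good endpoint therefore have $\theta\otimes\theta$-mass

$$\Big(\sum_Tb_T\Big)^2\le r\,(2\epsilon/c_0+N\tau).$$

A pair with a good endpoint in $T$ is resolved unless its other endpoint $v$ has $\theta_v\theta(T)<\tau$. These exceptions have mass at most $2rN\tau$. By (5) and (9), a new pair is unresolved with probability at most $C_\beta r^2\omega$.

By Chernoff's bound, $I_3$ contains at most $C_\beta r^2N\ell/\gamma^2$ unresolved pairs. Which pairs these are does not depend on the noisy labels in $I_3$. Lemma 2, applied conditionally with $\mathbf c$ their indicator, completes the proof. ∎

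These bounds combine into the main result. For $D\in(0,\infty]$, define

$$\mathcal E(D)=\min\left\{\frac1{\sqrt\lambda},\ \ \frac K\lambda,\ \ \frac{K\sqrt L}{\lambda\gamma\sqrt n},\ \ \frac{K\sqrt{DL}}{\lambda\gamma^2n}\right\}.$$

**Theorem 7.** *For every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

*(a) For any pairs and any true labels, either construction gives $\|\widehat{\mathbf w}-\mathbf w^*\|_2\le C\,\mathcal E(\infty)$.*

*(b) For at most two classes and any pairs, construction (4) gives*

$$\|\widehat{\mathbf w}-\mathbf w^*\|_2\le C\,\mathcal E(N+L).$$

*(c) For at most $r$ classes and pairs satisfying (5), Steps 1–3 give*

$$\|\widehat{\mathbf w}-\mathbf w^*\|_2\le C_\beta\,\mathcal E(r^2N\ell).$$

*Proof.* By Lemma 2, $\mathbf a\in\mathcal B$ with probability at least $1-\delta/2$. Also $\|\mathbf a\|_2\le K$ and $\|\mathbf w^*\|_2\le\sqrt{2/\lambda}$. Projection onto a ball containing the target does not increase the error, and leaves an error of at most the diameter of the ball. Together with Lemma 1, this proves (a). Lemmas 5 and 6 supply the last term of $\mathcal E$ in (b) and (c). ∎

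Part (a) is the routine bound for the correction of [16, 17], and it shows that nothing is lost when the structural assumptions fail. By (2), $1/\gamma\le1/(2|\bar d|\min(q,1-q))$, where $\min(q,1-q)$ is the population version of $\rho$. Thus (a) already removes $\ln m$ from (1) and replaces $\bar d^{\,-4}$ by $|\bar d|^{-1}$.

The new rates are (b) and (c). For two classes, the gain begins when $\gamma^2n$ exceeds a constant multiple of $N+L$. With $K$, $\gamma$ and $\delta$ fixed, the weights converge whenever $\lambda\gg\sqrt N/n$, whereas (1) requires $\lambda\gg n^{-1/2}$.

## 3. LOWER BOUNDS

This section examines whether any method can improve on Theorem 7. We take symmetric noise $\eta_\pm=(1-\gamma)/2$ with $\gamma\le0.9$, and draw the pairs independently from a distribution $\mu$. The estimator may be randomized, and it may know the kernels, $\mu$, $p_\pm$ and $d_\pm$.

We first construct kernels for which changing a few labels moves the weights. Fix a point $o$ and a function $f:[N]\to\{-1,0,1\}$ with $f(o)=0$. Let every base kernel equal

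$$Rf(u)f(v)+\frac s{\sqrt m}\,\mathbb 1[u=v=o],\qquad s=\min(K,\sqrt\lambda).\tag{10}$$

This kernel is positive semi-definite and bounded by $R$. Call a pair *active* if $f(u)f(v)\ne0$. Let $\mathbf w^0$ be the solution of (3) when each active pair has label $f(u)f(v)$ and $(o,o)$ has label $1$. The other labels have no effect, so $\mathbf w^0$ depends only on the observed pairs.

**Lemma 8.** *Suppose that at least $n/32$ pairs equal $(o,o)$, and that exactly $\Delta n$ active pairs have $y_i\ne f(u_i)f(v_i)$. Then*

$$\|\mathbf w^*-\mathbf w^0\|_2\ge c\min\{K\Delta/\lambda,\ \lambda^{-1/2}\}.$$

*Proof.* By symmetry and uniqueness, $\mathbf w^0=x_0\mathbf 1/\sqrt m$ and $\mathbf w^*=x_1\mathbf 1/\sqrt m$. Here $x_0$ and $x_1$ minimize $\Phi(x)$ and $\Phi(x)+\Delta Kx$ over $x\ge0$, where

$$\Phi(x)=\frac\lambda2x^2+\rho_1\ln(1+e^{-sx})+\rho_2\ln(1+e^{-Kx})$$

with $\rho_1\in[1/32,1]$ and $\rho_2\in[0,1]$. In particular, $x_1\le x_0$.

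The equation $\Phi'(x_0)=0$ gives $\lambda x_0\ge\rho_1s/(1+e^{sx_0})$. If $sx_0\le1$, this yields $x_0\ge s/(128\lambda)$. Otherwise $x_0>1/s\ge s/\lambda$, and the same bound holds. For $x\ge x_0/2$, we have

$$\Phi''(x)\le\lambda+s^2+\min(K^2,x^{-2})\le C\lambda,$$

because either $K^2\le\lambda$, or $s=\sqrt\lambda$ and $x\ge1/(256\sqrt\lambda)$.

If $x_1\le x_0/2$, then $x_0-x_1\ge s/(256\lambda)$. Otherwise $\Delta K=\Phi'(x_0)-\Phi'(x_1)\le C\lambda(x_0-x_1)$. Since $\Delta\le1$, both cases give the claim. ∎

To show that such changes are hard to detect, we use the second moment method [10]. Let $\mathbb P_0$ be the law of the data under a reference partition, and let $\mathbb P_1$ be the mixture under a random partition. Let $U$ be the set of pairs on which the two partitions give different labels, and let $U'$ be an independent copy of $U$. Put $\chi=4\gamma^2/(1-\gamma^2)$ and $Q=\chi n$, so that $4\gamma^2n\le Q\le22\gamma^2n$. For one observed pair, the product of the two likelihood ratios has $\mathbb P_0$-mean $1+\chi$ on $U\cap U'$ and $1$ elsewhere. Hence

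$$\mathrm E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathrm E\big(1+\chi\,\mu(U\cap U')\big)^n\le\mathrm E\,e^{Q\mu(U\cap U')}.\tag{11}$$

**Theorem 9.** *Let $m\ge1$, $R,\lambda>0$ and $0<\gamma\le0.9$.*

*(a) Let $n,N\ge C$ and $\delta\le1/8$. There are kernels and a product distribution $\mu=\theta\otimes\theta$ such that every estimator, on some two-class partition, has error at least $c\,\mathcal E(N+L)$ with probability greater than $\delta$.*

*(b) Let $\varepsilon\in(0,1)$, $n,N\ge C_\varepsilon$ and $\delta=1/8$. There are kernels and a distribution $\mu$ such that every estimator, on some three-class partition, has error at least $c_\varepsilon\,\mathcal E(N^{2-\varepsilon})$ with probability greater than $\delta$.*

*Proof of (a).* Take two points $o,o'$ and $M=\lfloor(N-2)/2\rfloor$ disjoint couples of other points. With $c_1=1/28$, put

$$\alpha=c_1\min\Big\{1,\ \sqrt{\frac LQ},\ \frac{\sqrt{L\max(M,L)}}Q\Big\},\qquad j=\min\{M,\ \lceil2\alpha\max(M,Q)\rceil\}.$$

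Give each member of a couple $\theta$-mass $\alpha/(2j)$. Their total mass is at most $1/2$, and $o,o'$ share the rest equally.

In the reference partition, the first class consists of $o'$ and the first member of each couple. Use (10) with $f$ the indicator of this class. The random partition exchanges the classes of the two members in a uniformly random set $J$ of $j$ couples. Both classes always have mass $1/2$, so $p_\pm$ and $d_\pm$ are the same for all these partitions.

A pair in $U\cap U'$ either has an endpoint moved by both $J$ and $J'$, or has one endpoint moved by each. Therefore

$$\mu(U\cap U')\le2\alpha|J\cap J'|/j+2\alpha^2 .$$

If $L\ge M$, the exponent in (11) is at most $4Q\alpha\le4c_1L$. If $L<M$, then $Q\alpha\le c_1M$, so $j=\lceil2\alpha\max(M,Q)\rceil$ and $x:=2Q\alpha/j\le1$. Convex functions of a sum have no larger mean without replacement than with replacement [9, Theorem 4]. Thus

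$$\mathrm Ee^{x|J\cap J'|}\le\big(1+(e^x-1)j/M\big)^j\le e^{2xj^2/M}.$$

The logarithm of (11) is then at most

$$2Q\alpha^2+\frac{4Q\alpha j}M\le2Q\alpha^2+8\alpha^2\max\Big(Q,\frac{Q^2}M\Big)+\frac{4Q\alpha}M\le14c_1L .$$

In both cases, (11) is at most $e^{L/2}=\sqrt{e/\delta}$.

Under $\mathbb P_0$ we have $\mathbf w^*=\mathbf w^0$. Under each exchanged partition, a pair equals $(o,o)$ with probability at least $1/16$. With probability at least $\alpha/4$, it joins $o'$ to a moved first member, and it is then active with $y\ne f(u)f(v)$. Since $\alpha n\ge c\min(\sqrt n,\sqrt N)$ is large, Chernoff's bound and Lemma 8 give

$$\|\mathbf w^*-\mathbf w^0\|_2\ge2\varrho,\qquad\varrho:=c\min\{K\alpha/\lambda,\ \lambda^{-1/2}\},\tag{12}$$

with probability at least $0.99$.

Suppose that an estimator $\widehat{\mathbf w}$ has error below $\varrho$ with probability at least $1-\delta$ on every partition considered. The event $E=\{\|\widehat{\mathbf w}-\mathbf w^0\|_2\ge\varrho\}$ then has $\mathbb P_0(E)\le\delta$ and $\mathbb P_1(E)\ge0.99-\delta>0.86$. However, the Cauchy–Schwarz inequality gives $\mathbb P_1(E)^2\le\sqrt{e\delta}<0.6$, a contradiction. Finally, $\varrho\ge c\,\mathcal E(N+L)$. ∎

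*Proof of (b).* We hide the third class in a random induced matching. By Behrend's theorem [2], $[B]$ contains a set of size $Be^{-C\sqrt{\ln B}}$ with no non-trivial three-term arithmetic progression. We may therefore fix integers $B,M$, depending only on $\varepsilon$, and such a set $A\subset[B]$ with $|A|=2M$ and $M\ge(3B)^{1-\varepsilon/2}$.

Following Ruzsa and Szemerédi [19], let $H$ be the bipartite graph on two copies of $[3B]$ with edges $(x+a,x+2a)$, where $x\in[M]$ and $a\in A$. Each edge determines $(x,a)$. For fixed $x$, the $2M$ edges form an induced matching. Indeed, if $(x+a,x+2a')$ is an edge, then $2a'-a\in A$, which forces $a=a'$.

Let $H^j$ be the bipartite graph on two copies of $[3B]^j$ in which two tuples are adjacent when they are adjacent in every coordinate. It has $(2M^2)^j$ edges. We define a random matching $\mathcal M_j$ in $H^j$ recursively, starting from the single edge of $H^0$. Choose one of the $M$ matchings of $H$ uniformly for the first coordinate. Extend each of its edges by an independent copy of $\mathcal M_{j-1}$ in the other coordinates. By induction, $\mathcal M_j$ is an induced matching with $(2M)^j$ edges.

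For an independent copy $\mathcal M_j'$, put $W_j=2^{-j}|\mathcal M_j\cap\mathcal M_j'|$ and $\varphi_j(x)=\mathrm Ee^{xW_j}$. The two matchings are disjoint unless their first choices agree, so

$$\varphi_0(x)=e^x,\qquad\varphi_{j+1}(x)=1+\frac{\varphi_j(x/2)^{2M}-1}M .$$

We claim that

$$\varphi_j(x)\le e^{x+8Mx^2}\le e^{3x}\qquad\text{for }0\le x\le1/(4M).\tag{13}$$

If this holds for $j$, then $\varphi_j(x/2)^{2M}\le e^z$ with $z=Mx+4M^2x^2\le2Mx\le1/2$. Hence $\varphi_{j+1}(x)\le1+(z+z^2)/M\le1+x+8Mx^2$, which proves the claim.

Let $x_*=1/(100M)$, and let $j_{\max}$ be the largest integer with $4(3B)^{j_{\max}}+1\le N$. Then $M^{j_{\max}}\ge c_\varepsilon N^{1-\varepsilon/2}$. Let $j$ be the least non-negative integer with $x_*M^{2j}\ge Q$, or $j_{\max}$ if that is smaller. Put $\tau=\frac14\min(1,x_*M^{2j}/Q)$.

Take two disjoint copies of $H^j$ and a further point $o$. The distribution $\mu$ spreads mass $\tau$ uniformly over the edges of each copy, and puts the rest on $(o,o)$. In either copy, $\mathcal M_j$ has mass $\alpha=\tau M^{-j}$. The choice of $j$ gives

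$$\alpha\ge c_\varepsilon\min\{1,\ Q^{-1/2},\ N^{1-\varepsilon/2}/Q\}.$$

In the reference partition, the left vertices of both copies form one class and all other points form another. For $k=1,2$, define $\mathbb P_k$ by moving the vertices of $\mathcal M_j$ in the $k$th copy into a third class. Because the matching is induced, its edges are the only pairs in the support of $\mu$ that change label. In particular, all these three-class partitions have the same $p_\pm$ and $d_\pm$.

We have $Q\mu(U\cap U')=Q\tau M^{-2j}W_j\le x_*W_j$. By (11) and (13), the chi-square divergence of each $\mathbb P_k$ from $\mathbb P_0$ is at most $e^{0.03}-1<0.04$. The total variation distance between $\mathbb P_1$ and $\mathbb P_2$ is therefore at most $0.2$.

Use (10) with $f=1$ and $f=-1$ on the two sides of the first copy, and $f=0$ elsewhere. Under $\mathbb P_2$ we have $\mathbf w^*=\mathbf w^0$. Under $\mathbb P_1$, (12) holds with probability at least $0.99$, since $\alpha n$ is large for $n,N\ge C_\varepsilon$. An estimator with error below $\varrho$ with probability at least $7/8$ on every partition would give $\mathbb P_2(E)\le1/8$ and $\mathbb P_1(E)>0.86$, for the event $E$ in part (a). This is impossible, and $\varrho\ge c_\varepsilon\mathcal E(N^{2-\varepsilon})$. ∎

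Part (a) shows that Theorem 7(b) is optimal up to an absolute constant in the stated range. It also shows that Theorem 7(c) is optimal up to a factor $\sqrt{\ln N}$ for fixed $r$, $\beta$ and $\delta$. Part (b) shows that, with three classes and unrestricted pairs, the rate $n^{-1/2}$ cannot be improved while $\gamma^2n\le N^{2-\varepsilon}$.

The exponent $2$ in part (b) is the right one. By Hoeffding's inequality, a partition with labels $y'$ that errs on $h$ pairs satisfies $\sum_i\widetilde y_iy_i'\ge\sum_i\widetilde y_iy_i$ with probability at most $e^{-h\gamma^2/2}$. With probability at least $1-\delta/2$, the best-fitting of the at most $r^N$ partitions therefore errs on at most $2(N\ln r+L)/\gamma^2$ pairs. Using its labels as the $t_i$ gives error $O(\mathcal E(N^2))$ for fixed $r$ and $\delta$.

## 4. CONCLUSIONS

We have shown that the partition underlying pairwise constraints allows the kernel weights to converge faster than $n^{-1/2}$. For two classes, we determined the minimax rate and attained it in polynomial time on every set of pairs. For a fixed larger number of classes, the improvement begins at about $N$ constraints under nearly independent sampling, and only at about $N^2$ constraints in the worst case. The results are theoretical, and the constants have not been optimized. It remains open whether the factor $r\sqrt\ell$ in Theorem 7(c) can be reduced, and what the exact rate is as the noise tends to zero.
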